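# Rearranging Latin Routers

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial latin square can have an empty cell in which no symbol fits. We ask how many filled cells must receive new symbols, none being left empty, before a specified empty cell can be filled. For squares of order $n$ the classical bound is $n-1$. We prove that $\log^{O(1)}n$ changes suffice for every partial latin square and every empty cell, and that $\Omega(\log n)$ changes can be necessary when $n$ is prime. The upper bound is existential: we can find the changes only in quasi-polynomial time. When an $\varepsilon$ fraction of the cells is empty, $O(\varepsilon^{-5})$ changes suffice and can be found in polynomial time. Thus a latin router, whatever its state, can accept any new connection after retuning polylogarithmically many others.

## 1 Motivation

### 1.1 Optical Networks

The state of a latin router with $n$ inputs, $n$ outputs and $n$ wavelengths is a *partial latin square* (PLS) of order $n$. The symbol in cell $(i,j)$ is the wavelength connecting input $i$ to output $j$. Kumar, Russell and Sundaram [14] studied how many connections can be added while the existing ones keep their wavelengths. They showed that a router can be completely blocked with about half of its cells empty.

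A blocked request can still be served by moving some connections to other wavelengths. Each move disturbs a user, and no connection should be dropped. This leads to the following definitions.

**Definition 1** *A* rearrangement *of a PLS $P$ for an empty cell $(i,j)$ is a PLS $P'$ of the same order whose filled cells are those of $P$ together with $(i,j)$. Its* cost *is the number of entries of $P$ that are not in $P'$.*

**Definition 2** *Let $\rho(n)$ be the least number such that every PLS of order $n$ has, for each of its empty cells, a rearrangement of cost at most $\rho(n)$.*

Exchanging two symbols along an alternating path gives $\rho(n)\le n-1$. This is Paull's bound of 1962 [17]. Our main result, Theorem 14, is that $\rho(n)\le\log^{O(1)}n$. It assumes nothing about the shape, density or completability of the square.

### 1.2 Other Applications

A PLS is a proper $n$-edge-coloring of a simple bipartite graph with at most $n$ vertices on each side. Such a coloring can therefore be maintained under edge insertions and deletions with polylogarithmically many recolorings per update, in the worst case and with no extra color. Equivalently, the bound applies to a three-stage Clos network of $n\times n$ switches carrying at most one call between each input switch and each output switch.

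Simplicity is essential. On a path whose edges have multiplicities $1$ and $n-1$ alternately, all single edges have the same color. Joining two such paths can force $\Omega(n)$ changes.

## 2 Previous Work

Deciding whether a PLS can be completed without changes is **NP**-complete [5]. The approximation ratio $1/2$ of [14] for the largest extension was raised to $1-1/e$ [11] and $2/3-\varepsilon$ [12]. Cygan's set packing algorithm [6] gives $3/4-\varepsilon$.

Small recolorings have been studied mainly with spare colors. For graphs of maximum degree $\Delta$, Duan, He and Zhang [9] treat $(1+\varepsilon)\Delta$ colors, and Bernshteyn [1] and Christiansen [4] treat $\Delta+1$ colors. Chang et al. [3] give lower bounds. The upper bounds for $\Delta+1$ colors are polynomial in $\Delta$, and here $\Delta$ can equal $n$. We know of no earlier sublinear bound on $\rho(n)$.

The closest work concerns *trades*, which are sets of entries of a complete latin square that can be replaced to give another one. Cavenagh and Ramadurai [2] found a trade of size at most $8\sqrt n$ in every latin square. In the cyclic square of prime order the smallest trade has logarithmic size [8, 19]. A small trade somewhere in a complete square does not fill a specified cell of a partial one. We need trades through almost every prescribed triple, and we need to handle squares that are far from completable.

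Several of our tools are borrowed. Section 4 chains alternating paths, as in [1, 4, 9]. The moves of Section 5 are related to those of Jacobson and Matthews [13], and its array is a quasigroup version of Ledrappier's three-dot system [15]. Its mixing argument uses Erdős–Rényi subproducts [10] and comparison of generators [7], in the spirit of Pak [16].

Section 3 gives notation and the lower bound. Section 4 treats squares with many empty cells. Section 5 constructs the trades, and Section 6 uses them to treat all remaining squares. Section 7 states a conjecture.

## 3 Preliminaries

### 3.1 Definitions and Notations

Let $V_0,V_1,V_2$ be the rows, columns and symbols, with subscripts read modulo 3. Direct the edges of the complete tripartite graph on these parts from $V_i$ to $V_{i+1}$. A PLS is a set of edge-disjoint triangles, its *entries*. An uncovered edge is a *hole*.

Every vertex $v$ has equally many incoming and outgoing holes. This number is its *deficiency* $\mathrm{def}(v)$. For a row or column $v$, let $M(v)$ be the set of symbols missing from it.

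For a multiset $W$ of triangles, $\partial W$ is the formal sum of all their edges. If $H$ is a set of holes of $P$, $B\subseteq P$, and
$$\partial W=H+\partial B,\tag{1}$$
then $(P\setminus B)\cup W$ is a PLS covering exactly the edges of $P$ and those of $H$.

A function is *bijective in* a variable if it is a bijection whenever the other variables are fixed. Throughout, $n$ is sufficiently large.

### 3.2 A Lower Bound

We use a determinant argument of the kind used for trades in [8].

**Lemma 1** *If $n$ is prime, then $\rho(n)\ge\frac14\log_2n-O(1)$.*

Proof: Let $1\le m\le n-2$. In the addition table of $\mathbb Z_n$, exchange the symbols $0$ and $1$ in rows $1,\dots,m$, and empty the cells $(0,0)$ and $(m+1,-m)$. The result is a PLS. Two rearrangements complete it, so (1) holds for its six holes with $|B|\le k=2\rho(n)$.

Give each vertex $v$ a rational unknown $\psi(v)$. Put $e(r,c,s)=\psi(r)+\psi(c)-\psi(s)$ and
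$$d=\psi(\text{symbol }1)-\psi(\text{symbol }0),\qquad D=\psi(\text{column }0)-\psi(\text{column }{-m}).$$
Impose $e=0$ on the entries of the original table in the cells of $B$ and in the two empty cells. Then $|e|\le|d|$ on $B$. Since $e^2$ is a sum of functions of the three edges of a triangle, (1) gives
$$0\le\sum_We^2=\sum_Be^2-2dD\le kd^2-2dD.$$
So $(d,D)$ does not range over all of $\mathbb Q^2$. Hence a nonzero combination $\alpha d+\beta D$ lies in the span of the at most $k+2$ imposed forms. By Cramer's rule and Hadamard's inequality, there is such a relation with all coefficients integral and $|\alpha|,|\beta|\le2^{k+3}$.

Substituting the labels of the vertices gives $\alpha+\beta m\equiv0\pmod n$. If $2^{k+3}<n$, each pair $(\alpha,\beta)$ serves at most one $m$. Thus $(2^{k+4}+1)^2\ge n-2$. □

## 4 Squares with Many Empty Cells

Suppose $P$ has at least $\varepsilon n^2$ empty cells, and put $\delta=\varepsilon/2$. Call a row or column *loose* if its deficiency in $P$ is at least $\delta n$. There are at least $\delta n$ loose rows and at least $\delta n$ loose columns. We may assume $n\ge C\delta^{-4}$ for a large constant $C$, since otherwise Paull's bound suffices.

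Regard $P$ as an edge coloring. A *configuration* is a proper coloring of all but one of the cells that the rearrangement must fill. The uncolored cell is its *gap*, and its cost is the number of cells in which it differs from $P$. To *finish* is to obtain a rearrangement.

**Lemma 2** *Let $Q$ be a configuration of cost at most $\delta n/100$, and let $v$ be an end of its gap. Optionally, specify a color $y$ present at $v$. There are at least $\delta n/4$ colors $x\ne y$ for which $O(\delta^{-2})$ changes, preserving the gap and the color class of $y$, achieve the following.*

- *The color $x$ is missing at $v$.*
- *The class of $x$ is its class in $P$, less its edge at $v$ if there is one. If there is one, then $v$ is not loose and the other end of that edge is loose.*

Proof: All but $\delta n/50$ colors have the same class in $Q$ as in $P$. Call them untouched. If $v$ has deficiency at least $\delta n/2$ in $P$, take the untouched colors missing at $v$.

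Otherwise $P$ joins $v$ to at least $\delta n/2$ loose vertices $u$. Fix a color $a$ missing at $v$ in $Q$. For each color $a'\ne y$ missing at $u$, consider the $(a,a')$-alternating path from $u$, which is empty if $u$ misses $a$. For fixed $a'$ these paths are disjoint, so their total length over all $u$ and $a'$ is at most $2n^2$. Each $u$ has at least $\delta n/2$ choices of $a'$. Hence all but $\delta n/8$ of the vertices $u$ have a path of length at most $32\delta^{-2}$.

Take such a $u$ for which $vu$ has an untouched color $x\ne y$. There are at least $\delta n/4$ choices. Exchange the colors on its path. The path enters the side of $v$ only by edges colored $a$, so it avoids $v$. Both $u$ and $v$ now miss $a$, and we recolor $vu$ with $a$. □

**Lemma 3** *Suppose that each of $\alpha n$ vertices on one side is an end of the gap in some configuration of cost $O(\delta^{-3})$. With $O(\alpha^{-1}\delta^{-2})$ further changes we can either finish, or bring the gap to any one of $\Omega(\alpha\delta^2n)$ loose vertices on the other side. If the given vertices are loose, we can finish.*

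Proof: Take a given vertex $v$, with gap $vv'$. Apply Lemma 2 at $v'$ to make a color $y$ missing there. If $v$ misses $y$, we finish. Otherwise apply the lemma at $v$, preserving $y$, to make a color $x$ missing at $v$. Each $v$ has at least $(\delta n/4)^2$ pairs $(x,y)$. So one pair serves a set $U$ of $\Omega(\alpha\delta^2n)$ given vertices.

Take the edges colored $x$ or $y$ in $P$, and delete the $x$-edges at $U$. Each $v\in U$ is now an end of a path, and these paths are disjoint. At least half have length $O(\alpha^{-1}\delta^{-2})$. Follow one of these in the configuration belonging to $v$.

If the alternating path in that configuration stops within this length, exchange its colors and color the gap $y$. Otherwise our path ends at a vertex $u$ whose $x$-edge was deleted, so $u$ is loose. Move each color of the path back by one edge, starting by giving $y$ to the gap. The new gap ends at $u$. Distinct $v$ give distinct $u$. If the given vertices are loose, no edge was deleted and this second case does not occur. □

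To start, apply Lemma 2 to the row of the requested cell. Put the resulting color $x$ in that cell and remove the other $x$ from its column. Either there is none and we finish, or the gap reaches any of $\delta n/4$ rows. Now apply Lemma 3 twice, with $\alpha=\delta/4$ and then $\alpha=\Omega(\delta^3)$. Only polynomially many configurations are examined. We obtain:

**Theorem 4** *If a PLS of order $n$ has at least $\varepsilon n^2$ empty cells, then each of them has a rearrangement of cost $O(\varepsilon^{-5})$, which can be found in polynomial time.*

## 5 Trades Through Prescribed Triples

In this section $L$ is a complete latin square of order $n$. For vertices $u,v$ in different parts, $u\circ v$ denotes the third vertex of the entry containing them. Thus $u\circ v=v\circ u$ and $u\circ(u\circ v)=v$.

We define a random process whose closed runs give trades, provided that no entry of $L$ is used twice. We then show that the process mixes quickly and rarely repeats an entry.

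### 5.1 The Process

Put $g=\lceil27\log_2n\rceil$, and let $m=9d$ be the least multiple of 9 with $m\ge g+22$. Lemma 8 will fix $R=\Theta(\log^8n)$. Put $K=10R$.

A *tape* is a sequence of vertices $v_1,\dots,v_m$, called *letters*, with $v_i\in V_{i+c}$ for some $c$. It consists of $d$ *blocks* of nine letters. Given a *carry* $y_0\in V_{c-1}$, a *plain pass* outputs the tape $y_i=y_{i-1}\circ v_i$. Iterating $v_i=y_{i-1}\circ y_i$ gives the following fact.

**(F)** After $s$ plain passes, the former letter in position $i>s$ is a function of the present letters in positions $i-s,\dots,i$. It is bijective in the first and in the last of them.

A pass may contain one *fold* $(j,e)$, where $j\ge1$, $e\le m-9$ and $e-j\in\{2,3\}$. On reaching position $j$, the pass computes
$$\tilde y_{j-1}=y_{j-1},\qquad \tilde y_i=\tilde y_{i-1}\circ v_i\quad(i=j,\dots,e-1),$$
$$b_e=v_e,\qquad b_i=\tilde y_i\circ b_{i+1}\quad(i=e-1,\dots,j).$$
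It replaces $v_j,\dots,v_{e-1}$ by $b_j,\dots,b_{e-1}$ and resumes at position $j$.

Fix the carry, and let $\gamma_i$ be the permutation of tapes given by
$$v_i\mapsto(y_{i-1}\circ v_i)\circ v_{i+1},$$
where $y_{i-1}$ is computed by a plain pass on the current tape. The replacement made by the fold is $\gamma_{e-1},\dots,\gamma_j$, applied in that order. So we may regard a fold as a permutation of tapes that precedes a plain pass.

A *state* consists of $K$ tapes in $\prod_{i=1}^mV_i$, one for each *strip* $\sigma\in\mathbb Z_K$.

TICK:

1. From the last block of each tape, compute by (F) the nine letters that occupied position $m$ respectively $8,7,\dots,0$ plain passes ago. Those of strip $\sigma-1$ are the carries for strip $\sigma$.
2. Each strip independently chooses a uniformly random *option*: one of the folds, or no fold.
3. Each strip makes nine passes with its nine carries. The first pass uses the option, and the others are plain.

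The nine carries are in bijection with the last block, which no fold alters. So the folds of different strips commute, and a tick consists of these folds followed by the plain tick $\Phi$. By (F), the result of $\Phi$ determines all the old last blocks, hence all carries, hence the old state. Therefore every choice of options permutes the states, and the uniform distribution is stationary.

We draw a run as an array $x(t,i)\in V_{i-t}$, with *levels* $t$ and *positions* $i$. The rectangle $(a,\sigma)$ consists of levels $9a+1,\dots,9a+9$ and positions $\sigma m+1,\dots,\sigma m+m$. It holds the nine outputs of strip $\sigma\bmod K$ in tick $a+\sigma$. Outside folds,
$$x(t,i)=x(t,i-1)\circ x(t-1,i),$$
also across the borders of rectangles. Levels $t\not\equiv1\pmod9$ contain no folds and are called *plain*.

Each evaluation of $\circ$ in step 3 uses an entry of $L$, which we call *black*. We pair it with a *white* triangle.

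- For a forward evaluation $y=z\circ v$, including those of the $\tilde y_i$, the white triangle is $\{y,v,w\}$. Here $w$ is the letter currently following $v$, taken from the next rectangle if necessary.
- For the evaluation of $b_i$, it is $\{\tilde y_{i-1},\tilde y_i,b_i\}$.

**Lemma 5** *Suppose a run returns to its initial state, and repeat it periodically. The multisets $W$ and $B$ of white and black triangles of one period satisfy $\partial W=\partial B$.*

Proof: During a pass, consider the path formed by the carry, the outputs so far, and the unread letters up to $v_{m+1}$. Give sign $+$ to the edge entering the first unread letter, and sign $-$ to the others.

A forward evaluation changes this signed path by $vw+yw-zv-zy$. The evaluation of $b_i$ withdraws $\tilde y_i$ and makes $b_i$ unread, so it changes the path by
$$\tilde y_{i-1}\tilde y_i+\tilde y_{i-1}b_i-\tilde y_ib_{i+1}-b_ib_{i+1}.$$
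In both cases the change is $\partial(\text{white})-\partial(\text{black})$. A whole pass therefore contributes
$$\sum_{i=1}^mv_iv_{i+1}-\sum_{i=1}^my_{i-1}y_i+y_mv_{m+1}-y_0v_1 .$$
The array is doubly periodic. The sums cancel between consecutive levels, and the last two terms cancel between consecutive strips. □

### 5.2 Mixing

Let $\Pi_j$ replace letter $j$ of a tape by a uniformly random one. Inverses of folds appear below only in the analysis.

**Lemma 6** *For $j\le9$ there is a random product $Q_j$ of $O(g^2)$ folds and inverse folds with the following property. For every carry, the $\ell_1$ distance between the laws of $Q_j(v)$ and $\Pi_j(v)$, averaged over all tapes $v$, is at most $n^{-13}$.*

Proof: The fold $(i,i+3)$ is the fold $(i+1,i+3)$ followed by $\gamma_i$. So it suffices to use the maps $\gamma_i^{\pm1}$ with $i\le m-12$.

Let $\Psi_k$ apply $\gamma_{j+1}^{-1},\dots,\gamma_k^{-1}$ in that order. A plain pass on $\Psi_k(v)$ outputs $v_i\circ v_{i+1}$ for $j<i\le k$. For $j+2\le k\le j+g+1$, let $A_k$ be $\Psi_k$ followed by $\Psi_{k-1}^{-1}$. Comparing outputs shows that $v'=A_k(v)$ is given by
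$$v'_k=(v_{k-1}\circ v_k)\circ(v_k\circ v_{k+1}),\qquad v'_i=(v_i\circ v_{i+1})\circ v'_{i+1}\quad(j<i<k),$$
with all other letters unchanged. In particular $A_k$ neither reads nor changes positions up to $j$. The letter $a_k=v'_{j+1}$ depends only on $v_{j+1},\dots,v_{k+1}$ and is bijective in $v_{k+1}$. So for uniform $v$ the $a_k$ are independent, uniform, and independent of $v_1,\dots,v_j$.

The product $A_k^{-1}\gamma_jA_k$ changes only $v_j$, by the permutation $\pi_k(u)=(y_{j-1}\circ u)\circ a_k$. Let $Q_j$ apply each of these $g$ products in turn with probability $1/2$.

Let $f$ be the current law of letter $j$ minus the uniform law. One step replaces $f$ by $(f+\pi_kf)/2$. The average of $\pi_kf$ over $a_k$ is zero, so the step halves the expectation of $\|f\|_2^2$. At the end the expectation of $\|f\|_1$ is at most $\sqrt{n2^{-g}}\le n^{-13}$. □

Let $\Pi$ resample the first block of every tape.

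**Lemma 7** *Performing $\Pi$ and then $\Phi$, $d$ times over, makes any state uniform. The same holds for a single strip with arbitrary prescribed carries.*

Proof: By transposition it suffices to treat the reversed process, in which a round is $\Phi^{-1}$ followed by $\Pi$. We claim that after $s$ rounds the first $s$ blocks of all tapes are jointly uniform and the other blocks are deterministic.

By (F), for $p\ge2$, block $p$ after $\Phi^{-1}$ is a function of blocks $p-1$ and $p$ before it, and is bijective in block $p-1$. So in round $s+1$, $\Phi^{-1}$ makes blocks $2,\dots,s+1$ jointly uniform and leaves the later ones deterministic. Then $\Pi$ resamples block 1. □

Let $\mu_s$ be a measure evolving under the ticks. It lives either on one strip with prescribed carries ($k=1$) or on the whole state ($k=K$). Take a norm preserved by permutations. Let $\theta_s$ be the largest value of $\|\mu_s\phi-\mu_s\|$ over single folds $\phi$, and let $\eta$ bound every $\|\mu_sQ_j-\mu_s\Pi_j\|$. The triangle inequality gives
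$$\|\mu_{s+1}-\mu_s\Pi\Phi\|\le O(kg^2)\theta_s+9k\eta .$$
Let $\bar\mu$ be the uniform measure of the same mass. Lemma 7 now gives
$$\|\mu_{s+d}-\bar\mu\|\le O(kg^2)(\theta_s+\dots+\theta_{s+d-1})+9kd\eta.\tag{2}$$

**Lemma 8** *There is $R=\Theta(\log^8n)$ with the following property. Run one strip with prescribed carries, from a measure whose density with respect to the uniform distribution lies in $[0,1]$. After $R-1$ ticks the density has variance at most $n^{-12}$.*

Proof: Use the $L^2$ norm of densities. All densities stay in $[0,1]$, so Lemma 6 allows $\eta^2=n^{-13}$.

Let $\nu_s$ be the variance at time $s$. Then $\nu_s-\nu_{s+1}$ is the mean squared distance of the measures $\mu_s\phi$ from their average over the options. There are at most $2m$ options, including the identity, so $\nu_s-\nu_{s+1}\ge\theta_s^2/(4m)$. By (2) and the Cauchy–Schwarz inequality,
$$\nu_{s+d}\le D(\nu_s-\nu_{s+d})+162d^2n^{-13},\qquad D=O(g^4md)=O(\log^6n).$$
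Thus the excess of $\nu_s$ over $162d^2n^{-13}$ shrinks by a factor $D/(D+1)$ every $d$ ticks. So $O(dD\log n)$ ticks suffice. □

**Lemma 9** *There is $T=\Theta(\log^{33}n)$ such that the first and last states of a stationary run of $T$ ticks are within total variation $10^{-3}$ of being independent.*

Proof: Let $\mu_s$ be the law at time $s$ given the initial state. Use the $\ell_1$ norm, averaged over the initial state. The average of $\mu_s$ is uniform, so Lemma 6 allows $\eta=n^{-13}$.

Let $\Delta_s$ be the expected entropy of $\mu_{s+1}$ minus that of $\mu_s$. Random permutations do not decrease entropy, so $\Delta_s\ge0$ and $\sum_s\Delta_s\le Km\ln n$.

The strips apply their options in any order, so the expected entropy gained from the option of one strip is at most $\Delta_s$. That gain equals the mean relative entropy of the measures $\mu_s\phi$ from their average. Pinsker's and Jensen's inequalities give $\theta_s=O(\sqrt{m\Delta_s})$.

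Among $T$ ticks, some $d$ consecutive ones have $\sum\Delta_s=O(dKm\log n/T)$. For these, the right side of (2) is
$$O\big(\sqrt{K^3\log^9n/T}\big)+o(1).$$
The distance from uniform never increases afterwards. Take $T$ to be a large multiple of $K^3\log^9n$. □

### 5.3 Entries Are Rarely Repeated

Index the black triangles by tick, strip and order of evaluation. For a triangle $q$, let $N(q)$ be the set of entries of $L$ that share an edge with $q$.

**Lemma 10** *In a stationary run, fix a rectangle, and in its coordinates let $q$ be the white triangle $\{x(4,2),x(3,2),x(3,3)\}$. Assign to each possible value of $q$ a set $S(q)$ of at most $\sqrt n$ entries. Then:*

*(i) $q$ is a uniform triangle, and each black triangle is a uniform entry;*

*(ii) two black triangles with different indices coincide with probability $O(1/n)$;*

*(iii) each black triangle lies in $S(q)\setminus N(q)$ with probability $O(n^{-1/2})$.*

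Proof: Note that $q$ is in bijection with $(x(4,1),x(4,2),x(4,3))$, so it is uniform. Statements (ii) and (iii) each concern two triangles. We separate cases by their ticks, and prove the rest of (i) on the way.

**Ticks at least $R$ apart.** Let the later triangle belong to strip $\sigma$ and tick $k$. Condition on the tapes of the other strips after tick $k-R$, on their subsequent options, and on the option of $\sigma$ in tick $k$. Information moves at most one strip per tick and $R<K$. So this fixes the carries of $\sigma$, while its tape is still uniform.

Let $Y$ be the earlier triangle. If the later triangle is $q$, let $Z=q$. Otherwise let $Z$ be a tape letter $v_i$ or $b_i$ in it. Then $Z$ is a uniformly distributed function of the tape of $\sigma$ before tick $k$.

Apply Lemma 8 to the density $\Pr[Y=y\mid\text{tape of }\sigma]$. It shows that $\Pr[Y=y,Z=z]$ is within $n^{-6}$ of $\Pr[Y=y]\Pr[Z=z]$. There are $O(n^5)$ pairs $(y,z)$, so $Y$ and $Z$ are within $O(1/n)$ of being independent. This gives (ii) and (iii).

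**Ticks less than $R$ apart.** Condition on all options. By periodicity, draw the two triangles in rectangles whose first coordinates differ by at most $K/2$.

The state three ticks before the earlier triangle is uniform. Describe it by independent uniform *seeds*: the first $m-9$ letters and the nine outgoing carries of each strip. All letters considered below depend on fewer than $K$ consecutive rectangles of that tick, so no seed enters twice.

Each level has its own carry seed, on which lower levels do not depend. Every letter of a plain level is bijective in that seed. By (F), $s$ consecutive letters of a level are in bijection with $s$ successive letters of one position, provided the levels involved are plain. Hence:

**(A)** If $s\le4$ and levels $t-s+1,\dots,t$ are plain, then any $s$ consecutive letters of level $t$ are jointly uniform given all levels up to $t-s$.

Given the strips to its left, the tape of a strip is a permutation of its initial tape. Hence:

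**(B)** Over the range of strips considered, the letters of one level are independent and uniform. They are independent of the carry with which the next level enters the range.

In a fold $(j,e)$, write $z=y_{j-1}$ and $k=e-j$. Its *late* triangles are
$$D_i=\{\tilde y_i,b_i,b_{i+1}\}\quad(j\le i<e),\qquad E_i=\{y_{i-1},b_i,y_i\}\quad(j\le i\le e).$$
All other black triangles are *early*. An early triangle in position $i$ contains $v_i$ and a uniform letter independent of $v_i$, so it is a uniform entry.

No fold reaches the last block of a strip, so $z$ is bijective in $v_{j-2}$, even when that letter lies in the previous strip. By (B), each of the following lists consists of independent uniform variables:
$$(v_{j-1},z,v_j,\dots,v_e),\qquad(v_{j-1},z,b_j,\dots,b_e).$$
Call them the $v$-variables and the $b$-variables. In the $b$-variables, $D_i$ is determined by $b_i,b_{i+1}$, and the vertices $y_{i-1},y_i$ of $E_i$ are bijective in $z$. So late triangles are uniform entries too, which proves (i).

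*Separated levels.* Let $\tau$ be a black triangle on level $t$. We claim that
$$\Pr[\tau=\text{a given entry}\mid\text{levels up to }t-\lambda]\le1/n,\tag{3}$$
where $\lambda=1$ if $t$ is plain, $\lambda=2$ for other early $\tau$, and $\lambda=k+2$ for late $\tau$.

The first two cases are immediate from (A). A late triangle equals a given entry for exactly $n^k$ values of $(z,v_j,\dots,v_e)$. So at most $n^k$ of the $n^{k+1}$ values of $(v_j,\dots,v_e)$ permit this, whatever $z$ is. Now apply (A) to these $k+1$ letters.

*Nearby levels.* For (ii), it remains to compare $\tau$ with a triangle $\tau'$ on level $t-p$, where $0\le p<\lambda$. Write $v_i=x(t-1,i)$. We use the following observation. If a vertex is bijective in a variable on which another vertex does not depend, then the two agree with probability at most $1/n$.

Let the *rank* of an early triangle be its position, and that of a late triangle be $e$. By (F), a triangle of rank $i$ on these levels has a vertex bijective in $v_i$, and depends on no later letter. This settles unequal ranks. Three cases with equal ranks remain.

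1. *Both triangles are early.* Then $p=1$. The vertex $v_{i-1}\circ v_i$ of $\tau'$ would have to equal the vertex $y_{i-1}$ or $\tilde y_{i-1}$ of $\tau$, which does not depend on $v_i$.

2. *Both are late.* Use the $b$-variables. The variable $z$ separates each $E_i$ from each $D_{i'}$. Two triangles of the same kind are separated by the last $b$-variable that occurs in them.

3. *$\tau$ is late, and $\tau'$ is in position $e$ with $1\le p\le k+1$.* By (F), the vertex $u=x(t-p,e-1)$ of $\tau'$ is a function of $v_{e-p},\dots,v_{e-1}$, bijective in $v_{e-p}$.

   Suppose $\tau$ is some $D_i$, or is $E_j$. In the $v$-variables each of its vertices is bijective in $z$ or in $v_e$, while $u$ depends on neither.

   Suppose $\tau=E_i$ with $i>j$, and use the $b$-variables. From $\tilde y_s=b_s\circ b_{s+1}$ and $v_s=\tilde y_{s-1}\circ\tilde y_s$, the letters $v_{j+1},\dots,v_e$ depend only on $b_j,\dots,b_e$.
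   - If $p<k$, then $\tau'$ does not depend on $z$.
   - If $p=k+1$, then $u$ is bijective in $v_{j-1}$, on which $\tau$ does not depend.
   - If $p=k$, then the vertex $x(t-k,e)$ of $\tau'$ does not depend on $z$. It is bijective in $b_j$, because $k\ge2$. Each vertex of $\tau$ is either bijective in $z$ or is the variable $b_i$.

This proves (ii).

For (iii), number the levels as in the rectangle of $q$. Above level 4, (3) applies, since the next level with folds is 10. On levels up to 1, the triangle is independent of $q$ by (A).

Finally consider a triangle in position $i$ of level $4-p$, where $p\in\{0,1,2\}$, and apply (B) to level 4. By (F), the triangle has a vertex bijective in $x(4,i)$ and one bijective in $x(4,i-p-1)$. One of them is uniform given $q$ unless $(p,i)$ is $(0,2)$, $(0,3)$ or $(1,3)$. Those three triangles belong to $N(q)$. □

### 5.4 Closing the Run

Put $\ell=3TK(9m+6)=\Theta(\log^{42}n)$. This bounds the number of black triangles in $3T$ ticks.

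**Definition 3** *Let $F\subseteq L$. A triangle $q$ is* flexible *if, for every $S\subseteq L$ with $|S|\le\sqrt n$, there are a set $B\subseteq L\setminus F$ and a multiset $W$ containing $q$ such that*
$$\partial W=\partial B,\qquad|B|\le\ell,\qquad B\cap S\subseteq N(q).$$

**Lemma 11** *If $|F|\le10^{-4}n^2/\ell$, then at least $99\%$ of all triangles are flexible.*

Proof: For each inflexible $q$, let $S(q)$ be a set for which the definition fails. Otherwise let $S(q)$ be empty.

Choose three independent uniform states. Join them cyclically by three runs of $T$ ticks, each drawn from the process conditioned on its two ends. Declare failure if this is impossible. By Lemma 9, any two consecutive runs are within total variation $2\cdot10^{-3}$ of a stationary run of $2T$ ticks.

Take $q$ in the first run. Any two triangles lie in two consecutive runs. By Lemma 10 and a union bound, with probability at least $1-3(2\cdot10^{-3}+10^{-4})-o(1)$ the black triangles are distinct and avoid both $F$ and $S(q)\setminus N(q)$.

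In that event Lemma 5 supplies $W$ and $B$, so $q$ is flexible by the choice of $S(q)$. The law of $q$ is within $10^{-3}$ of uniform, and the lemma follows. □

## 6 Squares with Few Empty Cells

### 6.1 Filling a Short Cycle

We use two classical results. A bipartite graph of maximum degree at most $D$ has a proper $D$-edge-coloring whose class sizes differ by at most one [20]. A completely filled $n\times n$ array on $N$ symbols, with no repeat in any row or column, extends to a latin square of order $N$ if every symbol occurs at least $2n-N$ times [18].

Put $\xi=c\,\ell^{-2}$, where $c>0$ is a small constant.

**Lemma 12** *Let $P$ be a PLS of order $n$ with all deficiencies at most $\xi n$. For every directed closed walk $H$ of length at most 30, equation (1) has a solution in which $B$ is a set of $O(\ell)$ entries of $P$.*

Proof: We first embed most of $P$ in a slightly larger latin square. Delete each entry independently with probability $p=2\sqrt\xi$. By Chernoff's bound, some outcome has all deficiencies between $(p-\xi)n$ and $D=\lfloor(p+2\xi)n\rfloor$. It has at least $n(D-3\xi n)\ge D(n-D)$ empty cells.

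Fill these cells properly and equitably with $D$ new symbols. Every symbol now occurs at least $n-D$ times, so the array extends to a latin square $L$ of order $n+D$. Put $F=L\setminus P$. Each original vertex lies in $O(\sqrt\xi\,n)$ entries of $F$, and $|F|=O(\sqrt\xi\,n^2)$. For small $c$, Lemma 11 applies to $L$ and $F$.

Let $H$ visit $u_1,\dots,u_{3k}$, where $u_i\in V_i$ and indices are cyclic. Choose independent uniform vertices $w_i\in V_{i+2}$ and $f_i\in V_{i+1}$ of $L$. Put $a_i=u_i\circ w_i$ and $b_i=w_i\circ u_{i+1}$. For each $i$ take:

- the *positive* triangles $u_iu_{i+1}w_i$, $\ b_iu_{i+1}a_{i+1}$, $\ w_ib_if_i$ and $f_ia_{i+1}w_{i+1}$;
- the *initial* entries $u_iw_ia_i$ and $w_iu_{i+1}b_i$;
- the *negative* triangles $b_if_ia_{i+1}$ and $w_if_iw_{i+1}$.

For $1\le s<k$, add the positive triangles $w_1w_{3s-1}w_{3s}$ and $w_{3s}w_{3s+1}w_{3s+2}$, and the negative triangle $w_1w_{3s}w_{3s+2}$. Finally add the positive triangle $w_1w_{3k-1}w_{3k}$. Cancelling edges gives
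$$H=\partial(\text{positive})-\partial(\text{initial})-\partial(\text{negative}).\tag{4}$$

There are at most 69 negative triangles, each uniformly distributed. So all are flexible with probability at least $0.31$. The initial entries avoid $F$ with probability $1-o(1)$.

Now list the initial entries and the entries through the edges of the negative triangles. Each depends on one or two of the variables $w_i,f_i$, injectively in each. Two listed entries with different sets of variables coincide with probability at most $1/n$. Two with the same set can coincide only if
$$w_i=u_i\circ u_{i+1},\qquad f_i=u_{i+1},\qquad\text{or}\qquad b_i=w_{i+1}$$
for some $i$, and each of these has probability at most $1/n$. Fix an outcome in which the listed entries are distinct, the initial entries avoid $F$, and the negative triangles are flexible.

Treat the negative triangles $q$ in turn. Apply Definition 3 with $S$ consisting of the listed entries and all entries used so far. This gives $-\partial q=\partial(W_q-q)-\partial B_q$. Earlier choices avoided $N(q)$, so the sets $B_q$ are disjoint from one another and from the initial entries. All these entries lie in $L\setminus F\subseteq P$. Substituting in (4) gives (1). □

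### 6.2 Finding the Cycle

A square with few empty cells may still have some rows, columns or symbols of very large deficiency. We now route a cycle around them, without leaving any filled cell empty. Put $\beta=\xi/4$.

**Lemma 13** *If $P$ has at most $\beta^2n^2/100$ empty cells, then each of them has a rearrangement of cost $O(\ell)$.*

Proof: Call a row or column *heavy* if its deficiency in $P$ exceeds $\beta n$. Call a symbol heavy if its deficiency exceeds $2\beta n$. All other vertices are *light*. Each part has at most $t=\lfloor\beta n/100\rfloor$ heavy vertices. Steps 1–4 make $O(1)$ changes, and so alter deficiencies by $O(1)$.

*Step 1: move the gap to a light row and column.* Start with the requested cell as the gap. Suppose its row is heavy. If a symbol missing from the row is also missing from the column, we finish. Otherwise one of these more than $t$ symbols occurs in that column in a light row. Move it into the gap. Then treat a heavy column in the same way.

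We now have a path of holes $a\to r_0\to c_0\to b$, where $(r_0,c_0)$ is the gap and $r_0,c_0$ are light. We may assume $a\ne b$.

*Step 2: continue the path from $b$ to almost any symbol.* Let $C$ be the set of light columns containing $b$ in a light row, and put
$$Y=\{b\}\cup\bigcup_{c\in C}M(c).$$
Each $y\in Y\setminus\{b\}$ is reached by erasing one entry $(r,c,b)$. This creates a path of holes $b\to r\to c\to y$.

We claim that some $y^*\in Y$ is missing from a row $u$ such that $|M(u)\setminus Y|\le2\beta n$, and such that either $u$ is light or $\mathrm{def}(y^*)\le t$.

This is clear if a symbol of $Y$ is missing from a light row. Otherwise every symbol of $Y$ has deficiency at most $t$, and so $|C|\ge n-3t$. Let $U$ be the set of rows missing some symbol of $Y$. It is nonempty, since $b$ has positive deficiency. Counting holes,
$$\sum_{u\in U}|M(u)\cap Y|=\sum_{y\in Y}\mathrm{def}(y)\ge\sum_{c\in C}\mathrm{def}(c)\ge\sum_{u\in U}\big(|M(u)|-3t\big).$$
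So some $u\in U$ has $|M(u)\setminus Y|\le3t$, proving the claim.

Let $s\notin Y$ occur in row $u$, in a light column $v$. First reach $y^*$, and then continue as follows.

- If $u$ is light, erase $(u,v,s)$. This gives $y^*\to u\to v\to s$.
- If $u$ is heavy, require that column $v$ contain $y^*$ in a light row $r$. Erase that entry and overwrite cell $(u,v)$ with $y^*$. This gives $y^*\to r\to v\to s$.

At most $3t$ columns are unsuitable. So all but $3\beta n$ symbols $s$ can be reached from $b$, by a path with at most two cells whose rows and columns are light.

*Step 3: close the cycle.* Apply Step 2 to the same configuration with rows and columns exchanged. This gives a set $X\ni a$, a symbol $x^*\in X$, a column $u'$, and paths to $a$ from all but $3\beta n$ symbols.

If $X$ meets $Y$, join the two paths at a common symbol. This only erases at most one $a$-entry and one $b$-entry.

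Otherwise join them at a symbol $s\notin\{a,b,x^*,y^*\}$ that is available to both and is not in cell $(u,u')$. One path alters only entries with symbols $b,y^*$ and the $s$-entry of row $u$. The other alters only entries with symbols $a,x^*$ and the $s$-entry of column $u'$. So both sets of changes can be made together.

In either case we obtain a closed walk of holes with at most five cells. Its cells are distinct, its symbols are distinct, and its rows and columns are light. It contains every cell that still has to be filled.

*Step 4: bypass heavy symbols.* Suppose the walk contains $c\to z\to r$ with $z$ heavy. Choose a light row $r'$ missing $z$ such that cell $(r',c)$ holds a light symbol $s$. Choose a light column $c'$ missing $z$ such that cell $(r,c')$ holds a light symbol $s'$. Require these four vertices to be distinct and off the walk. Each choice has at least $2\beta n-O(1)$ candidates, of which at most $\beta n+2t+O(1)$ are excluded.

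Overwrite both cells with $z$, and empty $(r',c')$ if it is filled. Replace $c\to z\to r$ by the path of holes
$$c\to s\to r'\to c'\to s'\to r .$$
After at most five replacements, we have a closed walk $H$ of at most 30 distinct holes, all of whose vertices are light.

*Step 5: fill the cycle.* Omit $t$ vertices from each part, including all heavy vertices and none on $H$. The remaining entries form a PLS of order $n-t$ with deficiencies at most $2\beta n+t+O(1)\le\xi(n-t)$. Apply Lemma 12 to it, and use the resulting solution of (1) in the whole square. All cells of $H$ become filled, and all filled cells stay filled. Finally, erase any cell added in Step 4 that the rearrangement is not meant to fill. □

Every PLS not covered by Lemma 13 is covered by Theorem 4 with $\varepsilon=\beta^2/100=\Theta(\log^{-168}n)$. This establishes the main result.

**Theorem 14** *Every PLS of order $n$ has, for each of its empty cells, a rearrangement of cost $O(\log^{840}n)$. That is, $\rho(n)\le\log^{O(1)}n$.*

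## 7 Further Work

We have not tried to optimize the exponent, and Lemma 1 leaves open whether $\rho(n)=\Theta(\log n)$. Exhaustive search finds the rearrangement of Theorem 14 in quasi-polynomial time. We do not know a polynomial-time algorithm, because Lemma 11 does not construct its closed run efficiently.

It is also natural to allow more vertices than colors. In any $\Delta$-edge-coloring of $K_{\Delta,\Delta}$ with one edge removed, the two ends of that edge miss the same color. Chains of such graphs on $N$ vertices can force $\Omega(N/\Delta)$ recolorings. We expect this to be nearly the worst case.

**Conjecture 1** *Let $G$ be a simple bipartite graph with $N$ vertices and maximum degree $\Delta$. Every proper $\Delta$-coloring of all but one of its edges can be completed after recoloring $(N/\Delta)\log^{O(1)}N$ edges.*

Theorem 14 proves this when each side has at most $\Delta$ vertices.

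## References

[1] A. Bernshteyn. A fast distributed algorithm for $(\Delta+1)$-edge-coloring. *J. Combin. Theory Ser. B*, 152:319–352, 2022.

[2] N. Cavenagh and R. Ramadurai. On the distances between Latin squares and the smallest defining set size. *J. Combin. Designs*, 25:147–158, 2017.

[3] Y.-J. Chang, Q. He, W. Li, S. Pettie, and J. Uitto. The complexity of distributed edge coloring with small palettes. In *Proc. SODA*, 2018.

[4] A. B. G. Christiansen. The power of multi-step Vizing chains. In *Proc. STOC*, 2023.

[5] C. J. Colbourn. The complexity of completing partial latin squares. *Discrete Appl. Math.*, 8:25–30, 1984.

[6] M. Cygan. Improved approximation for 3-dimensional matching via bounded pathwidth local search. In *Proc. FOCS*, 2013.

[7] P. Diaconis and L. Saloff-Coste. Comparison techniques for random walk on finite groups. *Ann. Probab.*, 21:2131–2156, 1993.

[8] A. Drápal and T. Kepka. On a distance of groups and latin squares. *Comment. Math. Univ. Carolin.*, 30:621–626, 1989.

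[9] R. Duan, H. He, and T. Zhang. Dynamic edge coloring with improved approximation. In *Proc. SODA*, 2019.

[10] P. Erdős and A. Rényi. Probabilistic methods in group theory. *J. Analyse Math.*, 14:127–138, 1965.

[11] C. P. Gomes, R. G. Regis, and D. B. Shmoys. An improved approximation algorithm for the partial latin square extension problem. In *Proc. SODA*, 2003.

[12] I. Hajirasouliha, H. Jowhari, R. Kumar, and R. Sundaram. On completing latin squares. In *Proc. STACS*, 2007.

[13] M. T. Jacobson and P. Matthews. Generating uniformly distributed random Latin squares. *J. Combin. Designs*, 4:405–437, 1996.

[14] S. R. Kumar, A. Russell, and R. Sundaram. Approximating latin square extensions. *Algorithmica*, 24:128–138, 1999.

[15] F. Ledrappier. Un champ markovien peut être d'entropie nulle et mélangeant. *C. R. Acad. Sci. Paris Sér. A*, 287:561–563, 1978.

[16] I. Pak. The product replacement algorithm is polynomial. In *Proc. FOCS*, 2000.

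[17] M. C. Paull. Reswitching of connection networks. *Bell System Tech. J.*, 41:833–855, 1962.

[18] H. J. Ryser. A combinatorial theorem with an application to latin rectangles. *Proc. Amer. Math. Soc.*, 2:550–552, 1951.

[19] M. Szabados. Distances of group tables and Latin squares via equilateral triangle dissections. *J. Combin. Theory Ser. A*, 123:1–7, 2014.

[20] D. de Werra. Balanced schedules. *INFOR*, 9:230–237, 1971.
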